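# Unbiased Multi-slots Online Allocation with Near-Optimal Worst-Case Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-slots matching algorithm OG-MA plans expected impressions for each request and then draws a ranking with that expectation. Because the draws are independent, delivered impressions can drift from the plan by order $\sqrt T$, and by order $T$ in the worst case. We show how far this step can be improved while remaining exactly unbiased, for plans that do not depend on the draws. Let $A$ be the number of advertisements and $g$ the largest drop between consecutive slot capacities. Over an unbounded horizon, the least cumulative deviation that an unbiased online rule can guarantee with probability one lies between $(A-1)g/2$ and $(A-1)g$. With unit capacities and fewer slots than advertisements, a deviation below an integer $k\ge1$ can be guaranteed if and only if $A\le 2k+1$. This threshold was known for $k=1$. For capacities $n^{-\gamma}$ with fixed $\gamma>1/2$, the optimum over $T$ requests is $\Theta(\min\{A,T^{1/3}\})$. A single rule attains all the upper bounds. Its cost per request is polynomial in $A$ and $T$, rather than linear in the number of slots.

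## 1. Introduction

An advertising system with budgets or delivery contracts plans in fractions, but it must display whole rankings. The OG-MA algorithm of Lu, Wu & Zhong (2022) separates these two tasks. Efficiency Pooling Projection (EPP) computes the expected impressions of every advertisement for the current request. Roulette Swapping Allocation (RSA) then samples a ranking with that expectation.

RSA is *unbiased*, so the expected revenue of every request equals its planned revenue. However, it has no memory, and its errors accumulate as a random walk. Deterministic correction rules stop the drift, but they lose unbiasedness, and with it the revenue identity.

It is not clear how well the two goals can be met together. For slots of equal capacity, Cembrano et al. (2025) proved that an unbiased online rule can keep every cumulative error below one exactly when there are at most three advertisements. Their construction does not continue to four. With position bias, the errors need not even differ by lattice vectors.

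In this paper we find the least cumulative error compatible with unbiasedness, within a factor of two, for every position bias. Our results concern the allocation step of OG-MA, not its dual updates or its regret bound.

### 1.1. Our Contribution

We introduce Ensemble Sorting Allocation (ESA). It maintains the distribution of its own cumulative error and corrects all possible outcomes with one common price vector. The analysis bounds the *difference between two possible outcomes*, in which the price vector cancels. The mean error is zero, so bounding all differences bounds every outcome.

For every capacity vector, ESA is unbiased and its deviation never exceeds $(A-1)g$ (Theorem 5.1). No unbiased online rule can guarantee less than half of this, even for i.i.d. plans (Theorem 5.3).

For unit capacities, the differences are integral and the bound improves to $\lfloor A/2\rfloor$ (Theorem 5.2). This is exactly optimal for odd $A$ and within $1/2$ of optimal for even $A$. It extends the positive result of Cembrano et al. from three parties to any number.

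ESA also has deviation $O(t^{1/3})$ after $t$ requests, with a constant that depends on the capacities but not on $A$. We give a matching lower bound when the Euclidean norm of the capacities is $O(g)$.

## 2. Related Work

Table 1 compares the closest results on online rounding.

**Table 1.** Cumulative deviation guaranteed with probability one.

| Work | Capacities | Unbiased | Deviation |
|---|---|---|---|
| RSA (Lu et al., 2022) | Any | Yes | Linear in $T$ |
| Greedy (Cembrano et al., 2025) | Unit | No | $\le (A-1)/2$ |
| Flow method (Cembrano et al., 2025) | Unit, $A\le3$ | Yes | $<1$ |
| This paper | Unit, any $A$ | Yes | $<\lfloor A/2\rfloor$ |
| This paper | Any | Yes | $\le(A-1)g$ |

With one slot and plans known in advance, the deviation can be kept below one (Tijdeman, 1980). The online version, in which only participants with positive share may be chosen, is the carpool problem (Fagin & Williams, 1983; Ajtai et al., 1998; Coppersmith et al., 2011). Ajtai et al. analyzed greedy and randomized rules for two-person rides. They also reduced general single-slot rounding to that case, losing a constant factor.

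The closest work is Cembrano et al. (2025), where unbiasedness is called ex-ante proportionality. Their three-party method generalizes a scheme of Naor et al. (2025). It tracks the distribution of cumulative allocations and updates it by a network flow. We borrow the idea of tracking that distribution. Our objective for the update, and the analysis by differences, are to our knowledge new. Our lower bounds adapt their two-party "splitter" and the sum-of-squares argument of the carpool literature.

Cup games are a related deterministic model. If the algorithm may serve any cup, the optimal backlog for a fixed number of processors is $O(\log A)$ (Adler et al., 2003; Kuszmaul, 2020). Kuszmaul & Narayanan (2022) found the optimal dependence on the horizon when the number of processors varies. Our cube-root bound follows their observation that a large backlog forces a large sum of squares.

For position-biased rankings, Kletti et al. (2022) deliver a fixed exposure target using balanced words. Finally, high-probability bounds over a finite horizon can be much smaller than the probability-one bounds studied here. Lei (2026) obtains $O((\log T)^{1/3})$ for two-person carpools.

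## 3. Problem Formulation

There are $A\ge2$ advertisements and $N\le A$ slots with capacities $c_1\ge\dots\ge c_N>0$. Set $c_n=0$ for $N<n\le A$, and assume
$$g:=\max_{1\le n<A}(c_n-c_{n+1})>0 .$$
Let $\mathcal U$ be the set of permutations of $c\in\mathbb R^A$. These are the impression vectors of rankings. Its convex hull $\mathcal Y$ is the set of feasible expected impressions, which we call *plans*.

**Definition 3.1.** An *online rule* receives plans $y_1,y_2,\ldots\in\mathcal Y$ one at a time. It draws $u_t\in\mathcal U$ from a distribution determined by $y_1,\dots,y_t$ and $u_1,\dots,u_{t-1}$. It is *unbiased* if $\mathbb E u_t=y_t$ for every fixed plan sequence and every $t$.

An unbiased rule never displays an advertisement with zero planned impressions. It therefore respects candidate sets that change between requests.

The *deviation* after $t$ requests is
$$d_t=\sum_{\tau\le t}(y_\tau-u_\tau),\qquad d_0=0 .$$
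Let $D_T(c)$ be the infimum of all $h$ for which some unbiased online rule satisfies $\|d_t\|_\infty\le h$ with probability one, for every plan sequence and all $t\le T$. Define $D_\infty(c)$ in the same way, with no limit on $t$.

### 3.1. Properties of Unbiased Rules

Fix $z$ with $c_z-c_{z+1}=g$. For advertisements $i<j$ and $\xi\in[-g,g]$, the *edge plan* $y^{ij}(\xi)$ has
$$y_i=\frac{c_z+c_{z+1}+\xi}{2},\qquad y_j=\frac{c_z+c_{z+1}-\xi}{2}.$$
The other advertisements receive the remaining entries of $c$ in index order.

**Proposition 3.2.** *After any history of positive probability, an unbiased rule answers $y^{ij}(\xi)$ with $y^{ij}(g)$ or $y^{ij}(-g)$. Only coordinates $i,j$ of the deviation change. If $\eta$ and $\eta^+$ are the values of $d_i-d_j$ before and after the step, then*
$$\eta^+=\eta+\xi\pm g,\qquad \|d^+\|_2^2-\|d\|_2^2=\tfrac12\big((\eta^+)^2-\eta^2\big). \tag{1}$$

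The proof is in Appendix A.

*Remark 3.3.* If $y^{ij}(0)$ is repeated, RSA makes $d_{T,i}$ a sum of $T$ independent steps $\pm g/2$. Its standard deviation is $g\sqrt T/2$, and it equals $gT/2$ with positive probability.

*Remark 3.4.* Every plan $y$ is an output of EPP for a suitable request. Take the support of $y$ as the candidate set, zero dual prices, and revenues $r_a=\alpha\log y_a+\text{const}$, where $\alpha$ is the entropy weight. The objective of EPP at a feasible $y'$ is then a constant minus $\alpha\sum_a y'_a\log(y'_a/y_a)$. It is maximized only at $y'=y$.

## 4. Multi-Slots Allocation Algorithm

ESA stores a list of *scenarios* $(p_s,d^s)$, each consisting of a probability and a possible deviation. A pointer $s^*$ marks the scenario that has actually occurred.

> **Algorithm 1: Ensemble Sorting Allocation (ESA)**
>
> Start with the single scenario $(1,0)$. For each arriving plan $y$:
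>
> 1. Choose, independently of $s^*$ and by a deterministic rule, a basic optimal solution of
> $$\max_{q\ge0}\ \sum_{s}\sum_{u\in\mathcal U}q_{s,u}\langle d^s,u\rangle\quad\text{s.t.}\quad \sum_u q_{s,u}=p_s\ \ \forall s,\qquad \sum_{s,u}q_{s,u}\,u=y. \tag{2}$$
> 2. Display $u$ with probability $q_{s^*,u}/p_{s^*}$.
> 3. Replace the list by the scenarios $(q_{s,u},\,d^s+y-u)$ with $q_{s,u}>0$. Move the pointer to the one that occurred.

**Proposition 4.1.** *Program (2) is always feasible, ESA is unbiased, and $\sum_s p_sd^s=0$ at all times. In each round there is a vector $\theta\in\mathbb R^A$, common to all scenarios, such that*
$$q_{s,u}>0\quad\Longrightarrow\quad u\in\arg\max_{u'\in\mathcal U}\langle d^s+\theta,u'\rangle. \tag{3}$$

Thus every scenario sorts the advertisements by their deficit plus a common price. The proof is in Appendix B.

### 4.1. Time Complexity

With $m$ scenarios, the equations in (2) have rank at most $m+A-1$, because all vectors in $\mathcal U$ have the same coordinate sum. The list therefore has at most $1+(A-1)t$ entries after $t$ requests.

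To solve (2), use one doubly stochastic matrix per scenario, for a total of $mA^2$ variables. Decompose the optimal matrices into permutations, and remove linear dependencies until the solution is basic. The support only shrinks, so optimality is preserved. Each request thus needs a linear program of size polynomial in $A$ and $t$. This is considerably slower than RSA.

## 5. Deviation Analysis

### 5.1. Upper Bounds

**Theorem 5.1.** *For every $c$, every plan sequence and every $t$, ESA satisfies, with probability one,*
$$\|d_t\|_\infty\le\min\Big\{(A-1)g,\ \ 6\big(c_1\|c\|_2^2\,t\big)^{1/3}\Big\}.$$

*Proof sketch.* By (3), two scenarios can rank a pair of advertisements differently only in the direction that opposes their current difference. This leaves a regular permutahedron invariant, which gives the first bound. The squared norm of a difference grows at most linearly, and one coordinate cannot become large unless many do. This gives the second bound. The full proof is in Appendix C.

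**Theorem 5.2.** *Suppose all slots have capacity one. Their number may change between requests. Then ESA satisfies $\|d_t\|_\infty<\lfloor A/2\rfloor$ for all $t$, with probability one.*

*Proof sketch.* Differences between scenarios are now integer vectors. A permutahedron of about half the size is invariant up to an error of $1/2$, and integrality removes that error. The full proof is in Appendix D.

### 5.2. Lower Bounds

**Theorem 5.3.** *For every $c$:*

*(i) $D_\infty(c)\ge(A-1)g/2$. Moreover, there is a distribution on $\mathcal Y$ such that, for i.i.d. plans from it, every unbiased online rule has $\sup_t\|d_t\|_\infty\ge(A-1)g/2$ almost surely.*

*(ii) $D_T(c)\ge\frac g8\min\{A,T^{1/3}\}$ for every $T\ge1$.*

*Proof sketch.* While two deviations are closer than $g$, an edge plan separates them and increases the sum of squares. The full proof is in Appendix E.

The three theorems give the following at once.

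**Corollary 5.4.**

*(i) For every $c$, $\ (A-1)g/2\le D_\infty(c)\le(A-1)g$.*

*(ii) For $1\le N<A$ unit slots, $(A-1)/2\le D_\infty(c)\le\lfloor A/2\rfloor$. For an integer $k\ge1$, an unbiased online rule that always keeps $\|d_t\|_\infty<k$ exists if and only if $A\le2k+1$.*

*(iii) If $\|c\|_2\le\kappa g$, then $D_T(c)=\Theta(g\min\{A,T^{1/3}\})$, with constants depending only on $\kappa$.*

When the number of unit slots varies, the model is that of online apportionment. There the dependence on both $A$ and $T$ can be determined. Let
$$b(A,T)=\begin{cases}T,&T\le\log A,\\ T^{1/3}\log^{2/3}(A^3/T+1),&\log A<T\le A^3,\\ A,&T>A^3.\end{cases}$$

**Corollary 5.5.** *If each request specifies its own number of unit slots, the least deviation that an unbiased online rule can guarantee over $T$ requests is $\Theta(b(A,T))$. ESA attains it.*

Appendix F derives this from a theorem of Kuszmaul & Narayanan (2022).

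*Remark 5.6 (use within OG-MA).* Suppose all requests share one cost matrix $M\ge0$. Let $h=(A-1)g$, and suppose the budgets satisfy $TB\ge hM^\top\mathbf 1$. Accept the output $\hat y_t$ of EPP only if
$$M^\top(y_1+\dots+y_{t-1}+\hat y_t)\le TB-hM^\top\mathbf 1 .$$
Otherwise plan a fixed ranking of the zero-cost advertisements that Lu et al. assume to exist.

The dual update uses only $\hat y_t$, so the plans do not depend on the draws. Under ESA, expected revenue equals planned revenue, and realized consumption never exceeds $TB$. The reserve does not grow with $T$. We make no such claim for costs that vary between requests.

## 6. Examples

### 6.1. Position-Based Capacities

Let $c_n=n^{-\gamma}$ for $n\le N$, with fixed $\gamma>0$. Then $1-2^{-\gamma}\le g\le1$, so $D_\infty(c)=\Theta(A)$ uniformly in $N$.

If $\gamma>1/2$, then $\|c\|_2$ is also bounded uniformly in $N$, and
$$D_T(c)=\Theta(\min\{A,T^{1/3}\}).$$

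For example, take $\gamma=1$, $A=20$ and $N=10$, so that $g=1/2$. ESA never deviates by more than $9.5$ impressions, and no unbiased rule can guarantee less than $4.75$ for all time. On the sequence of Remark 3.3, RSA has standard deviation $25$ after $10^4$ requests.

### 6.2. Sharpness of the Constants

Neither side of Corollary 5.4(i) can be improved for all $c$. The lower bound is attained by unit slots whenever $A$ is odd.

The upper bound is attained when $A=2$. On the first plan $y^{12}((1-2\varepsilon)g)$, an unbiased rule must output $y^{12}(-g)$ with probability $\varepsilon$. The deviation is then $(1-\varepsilon)g$, so $D_\infty(c)=g$.

## 7. Conclusion

The drift of roulette swapping can be replaced by a bound independent of the horizon, with no loss of unbiasedness. The best such bound is of order $Ag$. Three gaps remain: the factor of two for general capacities, the additive $1/2$ for unit slots with even $A\ge4$, and the finite-horizon rate for a fixed $c$ with $\|c\|_2\gg g$. We also do not know whether these guarantees can be attained at the speed of RSA.

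## A. Proof of Proposition 3.2

Choose $\ell\in\mathbb R^A$ that strictly decreases along the ranking defining $y^{ij}(g)$, except that $\ell_i=\ell_j$. By the rearrangement inequality, the only maximizers of $\langle\ell,\cdot\rangle$ on $\mathcal U$ are $y^{ij}(g)$ and $y^{ij}(-g)$.

The plan lies on the segment between them. Unbiasedness therefore gives $\mathbb E\langle\ell,u_t\rangle=\max_{u\in\mathcal U}\langle\ell,u\rangle$. So $u_t$ is a maximizer with probability one, and hence after every history of positive probability.

Both outputs leave $d_i+d_j$ and all other coordinates unchanged. Equation (1) follows from $d_i^2+d_j^2=\frac12(d_i+d_j)^2+\frac12(d_i-d_j)^2$. ∎

## B. Proof of Proposition 4.1

Write $y=\sum_u\lambda_uu$ as a convex combination. Then $q_{s,u}=p_s\lambda_u$ is feasible for (2).

The list depends only on the plans. By induction, the pointer equals $s$ with probability $p_s$, so the pair $(s,u)$ occurs with probability $q_{s,u}$. The last constraint of (2) gives $\mathbb Eu_t=y_t$. Hence $\sum_sp_sd^s=\mathbb Ed_t=0$.

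By linear programming duality, there are numbers $\beta_s$ and a vector $\theta$ with
$$\beta_s\ge\langle d^s+\theta,u\rangle\quad\text{for all }s,u,$$
and equality holds whenever $q_{s,u}>0$. This is (3). ∎

## C. Proof of Theorem 5.1

A *difference at time $t$* is a vector $d^s-d^{s'}$ formed from two entries, possibly equal, of the list after $t$ requests. Proposition 4.1 gives
$$d^s=\sum_{s'}p_{s'}\,(d^s-d^{s'}). \tag{4}$$
The set of differences is closed under negation. It therefore suffices to bound the largest coordinate of every difference.

Every difference at time $t$ has the form
$$\delta^+=\delta-(u-u'),$$
where $\delta=d^s-d^{s'}$ is a difference at time $t-1$ and $q_{s,u},q_{s',u'}>0$. Write $\delta(S)=\sum_{a\in S}\delta_a$. Let $F(k)$ and $F^+(k)$ be the sums of the $k$ largest coordinates of $\delta$ and $\delta^+$. All differences have coordinate sum zero.

**Lemma C.1.** *There are orderings $\pi,\pi'$ of the advertisements such that $u$ and $u'$ give $c_n$ to the $n$-th advertisement of $\pi$ and $\pi'$, respectively, and*
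$$i\text{ precedes }j\text{ in }\pi\ \text{ and }\ j\text{ precedes }i\text{ in }\pi'\quad\Longrightarrow\quad\delta_i\ge\delta_j. \tag{5}$$
*Moreover, $\|\delta^+\|_2^2\le\|\delta\|_2^2+2\|c\|_2^2$.*

*Proof.* Put $x=d^s+\theta$ and $x'=d^{s'}+\theta$, so that $x-x'=\delta$. Let $\pi$ sort by decreasing $x$, breaking ties by decreasing $u$. By (3), $x_i>x_j$ implies $u_i\ge u_j$. Hence $u$ is nonincreasing along $\pi$, as required. Define $\pi'$ likewise.

For a pair as in (5), we have $x_i\ge x_j$ and $x'_i\le x'_j$. Subtracting gives $\delta_i\ge\delta_j$.

Finally, (3) gives
$$\langle\delta,u-u'\rangle=\langle x,u-u'\rangle+\langle x',u'-u\rangle\ge0 .$$
Since $u,u'\ge0$, we also have $\|u-u'\|_2^2\le2\|c\|_2^2$. Expanding $\|\delta^+\|_2^2$ finishes the proof. ∎

**Lemma C.2.** *Let $L=c_1-c_A$. For $0\le k\le A$,*
$$F^+(k)\le\max_{0\le m\le\min\{k,A-k\}}\left\{\frac{F(k-m)+F(k+m)}2+Lm\right\}, \tag{6}$$
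*where $m$ ranges over integers.*

*Proof.* Let $P_n$ and $P'_n$ be the sets of the first $n$ advertisements in $\pi$ and $\pi'$. Put $I_n=P_n\setminus P'_n$ and $J_n=P'_n\setminus P_n$. Then $|I_n|=|J_n|$. By (5), $\delta_i\ge\delta_j$ for all $i\in I_n$ and $j\in J_n$. Also,
$$\delta^+=\sum_{n=1}^{A-1}\frac{c_n-c_{n+1}}{L}\Big(\delta-L\mathbf 1_{I_n}+L\mathbf 1_{J_n}\Big). \tag{7}$$
This is a convex combination, so it suffices to bound each bracket on each set $S$ of size $k$.

Drop the index $n$ and let $m=|S\cap J|-|S\cap I|$. The bracket sums to $\delta(S)+Lm$ on $S$. If $m\le0$, this is at most $F(k)$.

If $m>0$, choose sets $J_0\subseteq S\cap J$ and $I_0\subseteq I\setminus S$ of size $m$. This is possible because $|I\setminus S|=|J|-|S\cap I|\ge m$. Since $\delta(I_0)\ge\delta(J_0)$,
$$2\delta(S)\le\delta(S\setminus J_0)+\delta(S\cup I_0)\le F(k-m)+F(k+m).$$
This proves (6). ∎

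**Part 1. The bound $(A-1)g$.** We show by induction on time that every difference satisfies
$$F(k)\le gk(A-k)\quad\text{for all }k. \tag{8}$$
This holds at time zero. Suppose it holds for $\delta$. Relabel the advertisements so that $\delta_1\ge\dots\ge\delta_A$, breaking ties according to $\pi$. Every pair $(i,j)$ as in (5) then has $i<j$.

Transform $\pi'$ into $\pi$ by adjacent transpositions, exchanging each such pair exactly once. Each transposition transfers some amount $c_n-c_{n+1}\le g$ from $j$ to $i$. Therefore
$$u-u'=\sum_{i<j}a_{ij}(e_i-e_j),\qquad 0\le a_{ij}\le g .$$
For a set $S$ of size $k$, it follows that
$$\delta^+(S)\le\delta(S)+g\,\#\{i<j:\ i\notin S,\ j\in S\}. \tag{9}$$
We claim that
$$\delta(S)\le g\,\#\{i<j:\ i\in S,\ j\notin S\}. \tag{10}$$
The two counts add up to $k(A-k)$. So (9) and (10) complete the induction.

To prove (10), let $\phi$ be the vector whose prefix sums are the least concave majorant of the prefix sums of $\mathbf 1_S$. Then $\phi$ is nonincreasing. It is obtained by averaging $\mathbf 1_S$ over consecutive blocks, as in pooling adjacent violators.

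Let $w_i=g(A+1-2i)$, whose $k$-th prefix sum is $gk(A-k)$. Let $\bar w$ be the average of $w$ over the same blocks. Then
$$\delta(S)\le\langle\phi,\delta\rangle\le\langle\phi,w\rangle=\bar w(S).$$
Both inequalities follow by summation by parts. The first uses that $\delta$ is nonincreasing. The second uses (8), the monotonicity of $\phi$, and the fact that $\delta$ and $w$ both sum to zero.

If $i$ lies in the block $\{a+1,\dots,b\}$, then $\bar w_i=g\big((A-b)-a\big)$. This is $g$ times the number of indices in later blocks, minus $g$ times the number in earlier blocks. When we sum over $i\in S$, pairs with both indices in $S$ cancel. Dropping the remaining negative terms gives (10).

Taking $k=1$ in (8) and applying (4) yields $\|d_t\|_\infty\le(A-1)g$.

**Part 2. The cube-root bound.** Fix $T\ge1$ and put $E=2T\|c\|_2^2$. By Lemma C.1, every difference up to time $T$ has squared norm at most $E$. By Cauchy–Schwarz, $F(k)\le\sqrt{kE}$. Define
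$$k_0=\big\lceil(E/L^2)^{1/3}\big\rceil,\qquad \beta=\sqrt{E/k_0}+2Lk_0,\qquad G(k)=\beta k-Lk^2 .$$
We show that every difference up to time $T$ satisfies $F(k)\le G(k)$ for $0\le k\le\min\{2k_0,A\}$. This holds at time zero, because $G\ge0$ on that range.

For $k_0<k\le2k_0$, it follows at every time from
$$\sqrt{kE}\le k\sqrt{E/k_0}\le G(k).$$

For $k\le k_0$, all indices in (6) are at most $2k_0$. The induction hypothesis then gives
$$F^+(k)\le\max_m\big\{G(k)-Lm^2+Lm\big\}\le G(k).$$

Finally, $L^2\le E$ and $L\le c_1$, so
$$G(1)=\beta-L\le3(EL)^{1/3}+L\le4(EL)^{1/3}\le6\big(c_1\|c\|_2^2T\big)^{1/3}.$$
Apply (4). ESA does not depend on $T$, so the bound holds at every time. ∎

## D. Proof of Theorem 5.2

Proposition 4.1 and Lemmas C.1 and C.2 concern one round at a time. They remain valid when each round uses its own capacity vector. A round with $0$ or $A$ slots leaves all differences unchanged. In every other round, $L=1$.

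All scenarios share the same plans, so every difference is an integer vector. Let $A'=2\lfloor A/2\rfloor+1$ and
$$G(k)=\frac{k(A'-k)}2 .$$
Since $A'$ is odd and $A'\ge A$, the value $G(k)$ is a nonnegative integer for $0\le k\le A$.

We show by induction that $F(k)\le G(k)$ for all $k$. This holds at time zero. If it holds for $\delta$, then (6) gives
$$F^+(k)\le\max_m\Big\{G(k)-\frac{m^2}2+m\Big\}\le G(k)+\frac12 .$$
Both $F^+(k)$ and $G(k)$ are integers, so $F^+(k)\le G(k)$.

Every difference therefore has $\ell_\infty$ norm at most $G(1)=\lfloor A/2\rfloor$. The term $s'=s$ in (4) vanishes and has positive weight. Hence
$$\|d^s\|_\infty\le(1-p_s)\lfloor A/2\rfloor<\lfloor A/2\rfloor. \qquad ∎$$

## E. Proof of Theorem 5.3

**Part (i).** Fix an unbiased rule and $0\le h<(A-1)g/2$. Put $g'=2h/(A-1)<g$. Whenever $\|d\|_\infty\le h$, some pair $i<j$ has $\eta=d_i-d_j$ with $|\eta|\le g'$. Select one such pair, and call the plan $y^{ij}(\xi)$ *separating* if
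$$|\xi+\eta|\le(g-g')/2 .$$
These values of $\xi$ form a subinterval of $[-g,g]$ of length $g-g'$.

By (1), a separating plan gives $|\eta^+|\ge(g+g')/2$. It therefore raises $\|d\|_2^2$ by at least
$$\varepsilon=\tfrac12\left(\frac{(g+g')^2}4-g'^2\right)>0 .$$
Fix an integer $m>Ah^2/\varepsilon$. The deviation cannot stay in $[-h,h]^A$ through $m$ consecutive separating plans.

Starting from $d_0=0$, present a separating plan, follow an output of positive probability, and repeat. This constructs a fixed plan sequence on which $\|d_t\|_\infty>h$ with positive probability for some $t\le m$. Thus $D_\infty(c)\ge(A-1)g/2$.

For the i.i.d. statement, draw the pair $i<j$ uniformly and draw $\xi$ uniformly from $[-g,g]$. While the deviation lies in $[-h,h]^A$, the next plan is separating with conditional probability
$$\rho=\binom A2^{-1}\frac{g-g'}{2g}>0 .$$
If the deviation has not yet left the cube, it leaves during the next $m$ requests with conditional probability at least $\rho^m$. It therefore leaves almost surely. Let $h$ increase to $(A-1)g/2$ along a sequence.

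**Part (ii).** Let $k=\min\{A,\lfloor2T^{1/3}\rfloor\}\ge2$. While two advertisements $i<j\le k$ have equal deviations, present $y^{ij}(0)$ and follow an output of positive probability. Stop after $T$ requests, or earlier if no such pair exists.

Only the first $k$ coordinates change, and they stay in $(g/2)\mathbb Z$. By (1), each request raises $\|d\|_2^2$ by $g^2/2$.

If the process stops early, these $k$ coordinates are distinct. Hence $\|d\|_\infty\ge(k-1)g/4$. Otherwise
$$k\|d_T\|_\infty^2\ge Tg^2/2\ge k^3g^2/16,$$
which gives $\|d_T\|_\infty\ge kg/4$.

In both cases the claim follows from $k-1\ge\frac12\min\{A,T^{1/3}\}$. ∎

## F. Proof of Corollary 5.5

In the *negative-fill variable-processor cup game*, $A$ cups start at zero. In each round, a filler chooses an integer $1\le p\le A$ and adds a vector in $[0,1]^A$ with sum $p$. An emptier then subtracts one from each of $p$ distinct cups. Fills may become negative.

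We use the following result of Kuszmaul & Narayanan (2022, Equation (1), Theorem 4.4 and Appendix A). Over $T$ rounds, the least maximum fill that an emptier can guarantee is $\Theta(b(A,T))$. The greedy emptier, which chooses the $p$ fullest cups, attains this bound.

**Lower bound.** An unbiased rule defines an emptier that always follows some output of positive probability. Its fills are the deviations $d_t$. The filler's play against this emptier is a fixed plan sequence on which a deviation of $\Omega(b(A,T))$ has positive probability.

**Upper bound.** With unit slots, (7) has a single nonzero term. Thus $\delta^+=\delta-\mathbf 1_I+\mathbf 1_J$, where $|I|=|J|$ and $\delta_i\ge\delta_j$ for all $i\in I$ and $j\in J$. We show that $\delta/2\mapsto\delta^+/2$ is a round of the cup game against the greedy emptier.

If $I$ is empty, the filler takes $p=A$ and nothing changes. Otherwise let $\tau=\min_{i\in I}\delta_i$ and
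$$H=\{a\notin I\cup J:\ \delta_a>\tau\}.$$
The filler adds $1/2$ to each cup in $I\cup J$ and $1$ to each cup in $H$, so $p=|I|+|H|$.

The cups in $I\cup H$ now hold at least $(\tau+1)/2$, and all others hold at most that amount. Emptying $I\cup H$ is therefore a greedy move, and it produces $\delta^+/2$. Any other way of breaking ties gives the same state up to a permutation.

Tracing a difference back to time zero gives a play against the greedy emptier. Every difference up to time $T$ therefore has largest coordinate $O(b(A,T))$, and (4) completes the proof. ∎
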